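# The Price of Unknown Channel Statistics in Mobile Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-the-air federated learning can remain unbiased when mobile devices have unknown, time-varying channel statistics. The FedOAG algorithm of Xiang, Michelusi, Eldar and Su achieves this with a receiver-noise term proportional to $1/c^2$, where $c$ lower bounds the uplink availability. They ask for a tuning rule that needs no statistics, and for a server that needs no checkpoints. We determine how far both goals can be met in gradient aggregation, compared with a scheduler that knows the statistics in advance.

The optimal competitive ratio in mean squared error is $\Theta(1/c)$. The lower bound holds for linear protocols with unlimited memory and, at low signal-to-noise ratio, for arbitrary codes with feedback. If a linear server stores only $M$ vectors, the optimal ratio is $c^{-1-1/(2^M-1)}$ up to logarithmic factors. With one vector, tuning therefore cannot improve the exponent in $1/c^2$, and about $\log_2\log_2(1/c)$ vectors are necessary and sufficient to reach $1/c$.

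## 1 Introduction

In over-the-air (OTA) federated learning, devices transmit together and the server observes a noisy sum of their updates. The sum represents the intended objective only if all devices receive equal weight. Equalizing a weak device requires amplifying the received signal, and with it the noise.

Mobility makes this harder. A weak device may soon pass near the server, in which case amplification now is wasted. It may also stay far away. Telling the two cases apart requires the future channel distribution information (CDI).

Xiang, Michelusi, Eldar and Su [1] showed that unbiased convergence needs no CDI. If every uplink is active with probability at least $c$, their algorithm FedOAG converges at rate $O(1/\sqrt T)$. Its receiver-noise term is proportional to $d\sigma_z^2/(c\gamma)^2$, where $d$ is the dimension, $\sigma_z^2$ the noise variance and $\gamma$ the pre-scalar. This bound charges every round at the worst availability. They leave open how to tune $\gamma$ without CDI, and how to remove the server's checkpoint buffer.

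We ask how close any such design can come to a CDI-aware one. The answer ties the two questions together, since the quality of the best tuning is determined by the server's storage.

**Contributions.** We study the aggregation of one gradient per device over $T$ rounds.

- We prove that causal protocols lose a factor $\Omega(1/c)$ against a CDI-aware scheduler (Theorem 2). This holds even when all past and present channels and statistics are public, and it transfers to the gradient norm in learning (Corollary 1).
- We prove that linear protocols storing $M$ vectors lose a factor $\tilde\Omega(c^{-1-1/(2^M-1)})$ (Theorem 3).
- We give an algorithm, QuotaLadder, that matches both bounds (Theorem 1). A variant that does not know $c$ matches the noise factor of the best *fixed* $\gamma$ up to a squared logarithm.

**Organization.** Section 2 discusses earlier work and Section 3 states the model. Section 4 describes the algorithm, Section 5 gives the results, and Section 6 concludes. Complete proofs are in the appendices.

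**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_\ell$ for a coordinate vector, and $[m]=\{1,\dots,m\}$. A tilde on $\Omega$ or $\Theta$ hides powers of $\log(1/c)$.

## 2 Related Work

| Future CDI | Stored vectors | Optimal competitive ratio |
|---|---|---|
| known | $1$ | $O(1)$ |
| unknown | $1$ | $\tilde\Theta(c^{-2})$ |
| unknown | $2$ | $\tilde\Theta(c^{-4/3})$ |
| unknown | $M\le\log_2\log_2(1/c)$ | $\tilde\Theta(c^{-1-1/(2^M-1)})$ |
| unknown | unlimited | $\Theta(c^{-1})$ |

*Table 1: Our results for linear protocols. At low SNR, the last row holds for all protocols.*

The closest work is [1], which gives an upper bound in terms of the worst availability only. Cao et al. [2] optimize OTA power control for a stationary ergodic channel with a known law. Tang et al. [3] let each device wait for a good slot while the server adds all slots, and Hellström et al. [4] study retransmissions. Each buffer of our algorithm is a multi-slot sum in the spirit of [3].

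Information-theoretic limits for OTA optimization and estimation appear in [5, 6]. They concern fixed Gaussian channels, where knowledge of the future is not an issue. We know of no earlier tight bound on the value of future CDI, or on its dependence on server storage.

The receive gain benefits all devices at once, so choosing it resembles the online allocation of public goods [7]. Lower bounds there rely on allocations being irrevocable. A server can store its receptions and reweight them in hindsight, so we need a different argument.

Two of our tools adapt known ideas. The signed kernel of Lemma 5 follows the dual-polynomial approach of approximate inclusion–exclusion [8] and the pattern matrix method [9]. Doubly exponential grids like the one in Section 4 are used in batched bandits [10].

## 3 Problem Formulation

**Learning system.** A server and $m$ devices minimize $F=\frac1m\sum_iF_i$. In one aggregation, device $i$ holds a normalized gradient $u_i\in\mathbb R^d$ with $\|u_i\|\le1$. After $T$ rounds the server outputs an estimate $\hat u$ of $\sum_iu_i$.

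**Channel model.** As in [1], phases are compensated, each transmission has energy at most $dE_s$, and the downlink is reliable. Measure amplitudes in units of $\gamma$. For fading coefficients $h_i^t$, put $g_i^t=|h_i^t|\sqrt{dE_s}/\gamma$, and let $\omega=d\sigma_z^2/\gamma^2$. In round $t$ the server receives
$$
y^t=\sum_{i=1}^m s_i^t+z^t,\qquad \|s_i^t\|\le g_i^t,\qquad z^t\sim\mathcal N\big(0,\tfrac\omega dI\big),
$$
with independent noise.

**Assumption 1.** The amplitudes $g_i^t\ge0$ are independent. Their means $p_i^t$ lie in $[c,1]$, where $0<c\le1/2$, and $\mathbb E(g_i^t)^2\le2p_i^t$.

Bernoulli amplitudes give the on/off uplinks of [1], with activation probabilities $p_i^t$. Rayleigh fading also qualifies, with path losses spanning a factor $c^{-2}$ in power. Our lower bounds hold for either family. We call $P=(p_i^t)$ the *trajectory*.

**Protocols.** A protocol is *causal* if $s_i^t$ depends only on $u_i$, shared randomness, the earlier receptions, and all amplitudes and means up to round $t$. The output depends on the receptions, the channels and the shared randomness. This allows arbitrary coding and feedback. Private randomness can be made shared, so it adds nothing.

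A protocol is *linear* if
$$
s_i^t=a_i^tu_i,\quad |a_i^t|\le g_i^t,\qquad \hat u=\sum_tw_ty^t,
$$
where the scalars depend on the channels and shared randomness, but not on the inputs or receptions. The weights $w_t$ may be chosen after round $T$.

A linear protocol *has $M$ buffers* if the server keeps only $M$ vectors, initially zero. In round $t$ it replaces them by scalar combinations of themselves and $y^t$, using the channel information then available. Its output is a scalar combination of the final buffers.

**Benchmark.** The *noise gain* of a protocol on $P$ is
$$
\mathcal E(P)=\frac1\omega\sup_{\|u_i\|\le1}\mathbb E\Big\|\hat u-\sum_iu_i\Big\|^2 .
$$
We compare it with
$$
V(P)=\min\Big\{\|w\|^2:\ w\in\mathbb R_+^T,\ \sum_tw_tp_i^t\ge1\text{ for all }i\Big\}.
$$
Lemma 2 shows that a scheduler knowing $P$ has noise gain $O(V(P))$. A causal protocol is *$\alpha$-competitive* if $\mathcal E(P)\le\alpha V(P)$ for every $P$.

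Let $\bar p=\min_i\frac1T\sum_tp_i^t$. Cauchy–Schwarz and the choice of uniform weights give
$$
\frac1T\le\frac1{\bar pT}\le V(P)\le\frac1{\bar p^2T}\le\frac1{c^2T}.\tag{1}
$$
Our upper bounds assume a horizon long enough to make outages negligible:
$$
c^2T\ge200\log\big(e+m^3T/\omega\big).\tag{2}
$$

**Remark 1 (Relation to FedOAG).** Suppose the local gradients are fixed unit vectors. Then each innovation in FedOAG is a multiple of $u_i$ determined by the fading, and the norm reports carry no further information. FedOAG becomes a linear protocol whose buffers are its checkpoints. The same is true under any rule that tunes $\gamma$ from the channel history. Unit vectors lose no generality here, because the error of a linear protocol is convex in each input.

## 4 Algorithm: QuotaLadder

### 4.1 Overview

Suppose every device transmits until its total received amplitude reaches a quota $Q$. The sum of the receptions, divided by $Q$, is then unbiased. A large quota suppresses the noise, but some device may fail to reach it. Algorithm 1 pursues several quotas in separate buffers and selects one at the end.

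> **Algorithm 1 (QuotaLadder).** *Input:* levels $n_1,\dots,n_M$ and shares $\pi_1,\dots,\pi_M$ with $\sum_j\pi_j\le1$.
>
> 1. Set $Q_j=\pi_jn_jT/2$, $Y_j=0$ and $T_j=0$. Device $i$ sets $R_{ij}=Q_j$.
> 2. In round $t$, shared randomness selects label $j$ with probability $\pi_j$. With the remaining probability the round is idle.
> 3. Under label $j$, device $i$ sets $a_i^t=\min\{g_i^t,R_{ij}\}$, delivers $a_i^tu_i$, and subtracts $a_i^t$ from $R_{ij}$. It notifies the server when $R_{ij}$ reaches zero.
> 4. The server adds $y^t$ to $Y_j$ and increments $T_j$.
> 5. After round $T$, consider the buffers whose quota every device has met. Choose one minimizing $T_j/Q_j^2$ and output $Y_j/Q_j$. If there is none, or the minimum exceeds $m^2/\omega$, output $0$.

Each device uses only its own current channel. The notifications depend on the fading and labels alone.

### 4.2 Choice of Quotas

Given $c$ and $M$, use the doubly exponential levels
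$$
b=c^{-1/(2^M-1)},\qquad \pi_j=2^{-j},\qquad n_j=c\,2^{j-1}b^{2^{j-1}-1}.\tag{3}
$$
When $c$ is unknown, use
$$
M=1+\lceil\log_2T\rceil,\qquad \pi_j=\frac1{j(j+1)},\qquad n_j=2^{1-j}.\tag{4}
$$

## 5 Competitive Analysis

Assumption 1 is in force throughout.

### 5.1 Preliminaries

**Lemma 1 ([11]).** If $X_t\ge0$ are independent and $\mu=\sum_t\mathbb EX_t$, then
$$
\Pr\Big(\sum_tX_t\le\mu/2\Big)\le\exp\Big(-\frac{\mu^2}{8\sum_t\mathbb EX_t^2}\Big).
$$

**Lemma 2 (CDI-aware scheduling).** Under (2), a linear protocol with one buffer that knows $P$, but no future amplitudes, achieves $\mathcal E(P)\le17V(P)$.

**Lemma 3.** Let $\lambda\in[-1,1]^m$ and $\kappa=\sum_i\lambda_i$. Every linear protocol, causal or not, satisfies
$$
\mathcal E(P)\ge\frac{\kappa^2}{\omega+\sum_t\mathbb E\big(\sum_i\lambda_ia_i^t\big)^2}.
$$

### 5.2 Upper Bounds

**Lemma 4.** For every $j$ with $n_j\le\bar p$, Algorithm 1 satisfies
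$$
\mathcal E(P)\le\frac4{\pi_jn_j^2T}+\frac{m^3}\omega e^{-\pi_jn_jT/16}.
$$

**Theorem 1.** Suppose (2) holds.

(i) With the choice (3),
$$
\mathcal E(P)\le\frac{17b}{c\,\bar pT}\le17\,c^{-1-1/(2^M-1)}\,V(P).
$$
In particular, $M=\lceil\log_2(1+\log_2(1/c))\rceil$ buffers give competitive ratio $34/c$.

(ii) With the choice (4), $\mathcal E(P)\le17j(j+1)/(\bar p^2T)$, where $j=1+\lceil\log_2(1/\bar p)\rceil$.

### 5.3 Lower Bounds

Define
$$
q=\lceil1/c\rceil,\quad D=\lceil\log_{64}(1/c)\rceil,\quad r=128D,\quad N=q^r,\quad N_*=2^{20}N/c^3.
$$
Thus $N_*=\exp(O(\log^2(1/c)))$.

**Lemma 5 (Signed kernel).** There is a symmetric real matrix $K$, indexed by $[q]^r$, with the following properties.

1. Each row sums to $1$, and its absolute values sum to at most $8^D$.
2. $K(v,v')=0$ unless $v$ and $v'$ agree in at least $D$ coordinates.
3. For every vector-valued $f$ on $[q]^r$, with $v$ uniform,
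$$
\mathbb E_v\|Kf(v)\|^2\le\|\mathbb E_vf(v)\|^2+64^{-D}\,\mathbb E_v\|f(v)\|^2 .
$$

**Theorem 2 (Unlimited memory).** Let $T$ be a multiple of $r(q+1)$. Consider a causal protocol in either of two cases:

(a) it is linear, $m\ge N_*$ and $T\ge16\omega/c$;

(b) it is arbitrary, and $N_*\le\sqrt{\omega/(dT)}\le m/(dN_*)$.

Then some trajectory $P$ with entries in $\{c,1\}$ has
$$
V(P)\le\frac{2^{16}}{cT}\qquad\text{and}\qquad\mathcal E(P)\ge\frac1{4\cdot10^5\,c^2T}.
$$

*Proof sketch.* Each device passes the server once in each of $r$ periods, according to a route $v\in[q]^r$. In a short final phase all devices approach the server, except those whose route agrees with a hidden route $v^\star$ in at least $D$ periods. A scheduler that knows $v^\star$ listens only during its slots and the final phase.

Perturb the inputs in proportion to $K(v^\star,\cdot)$. By property 1 the sum changes. By property 2 the devices that approach the server at the end are unaffected. By property 3 the perturbation nearly cancels in every transmission chosen before $v^\star$ is known. Appendix B gives the full proof.

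**Theorem 3 (Limited memory).** Let $c=2^{-k}$ for an integer $k\ge2^M-1$. Let $m\ge2/c^2$, and let $T\ge\omega/c$ be a multiple of $1/c$. If a causal linear protocol with $M$ buffers is $\alpha$-competitive, then
$$
\alpha\ge\frac{c^{-1-1/(2^M-1)}}{4\cdot10^8\,k^{20}}.
$$
For other $c$, apply the theorem after rounding $c$ up to a power of two. This costs a factor of at most $4$.

*Proof sketch.* At each of several times, $M$ possible futures require $M$ linearly independent, low-noise combinations of the past receptions. These fill the server's memory. One further future requires heavy amplification of weak devices, and no buffer is free to accumulate it until too little time remains. Appendix C gives the full proof.

**Corollary 1 (Learning).** Suppose (2) holds.

(i) Let $F$ be $L$-smooth, possibly non-convex, with $F(x_0)-\inf F\le\Delta$ and $\|\nabla F_i\|\le G$. Run $R$ gradient steps of size $1/L$, aggregating exact gradients by Algorithm 1 with (3). If $P_\ell$ is the trajectory during step $\ell$, then
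$$
\frac1R\sum_{\ell<R}\mathbb E\|\nabla F(x_\ell)\|^2\le\frac{2L\Delta}R+\frac{17b}c\cdot\frac{\omega G^2}{m^2}\cdot\frac1R\sum_{\ell<R}V(P_\ell).
$$

(ii) In the regime of Theorem 2(b), consider any causal $T$-round learning algorithm. There are a trajectory and convex $1$-smooth objectives with $\|\nabla F_i\|\le2$ on which its output satisfies
$$
\mathbb E\|\nabla F(\hat x)\|^2=\Omega\Big(\frac{d\sigma_z^2}{m^2c^2\gamma^2T}\Big).
$$
On that trajectory, a CDI-aware algorithm attains $O\big(d\sigma_z^2/(m^2c\,\gamma^2T)\big)$ over the same family of objectives.

**Remark 2.**

**On tuning $\gamma$.** Suppose a fixed pre-scalar $\theta\gamma$ gives availability at least $c_\theta$. Markov's inequality gives $\bar p\ge\theta c_\theta$. Hence Theorem 1(ii) attains the noise factor $1/(\theta c_\theta)^2$ of [1] for the best $\theta$, up to a squared logarithm. For static devices $V(P)=1/(\bar p^2T)$, so the same algorithm is within a squared logarithm of the benchmark. The polynomial losses are caused by mobility.

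**On storage.** By Theorem 3, a ratio of $k^{O(1)}/c$ requires $M\ge\log_2k-\log_2\log_2k-O(1)$. Theorem 1 needs only $\lceil\log_2(k+1)\rceil$ buffers.

**On the benchmark.** Apply Lemma 3 to the device attaining $\bar p$. When $T\ge\omega/c$, every linear protocol has $\mathcal E(P)\ge1/(3\bar pT)$, even if it knows all future amplitudes. Theorem 1(i) therefore holds against this stronger benchmark too, up to a factor of $3$.

**On scope.** The lower bounds concern one horizon, and their constants are far from optimized. Theorem 2(b) needs many devices and low SNR, and it excludes digital uplinks that carry input-dependent data. It is compatible with (2): fix $m$, $d$ and $\omega/T$, and let $T$ grow. Theorem 3 is proved only for linear protocols.

## 6 Conclusion

Under mobility, CDI-agnostic aggregation can reduce its loss against a CDI-aware scheduler from $1/c^2$ to $1/c$, and no further. Linear protocols need storage to obtain this improvement, and each additional vector roughly halves the remaining excess in the exponent. It remains open whether polynomially many devices suffice for Theorem 2, and how much of the loss survives when favorable channels recur over many horizons.

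## Appendix A. Preliminaries, Upper Bounds and Corollary 1

**Proof of Lemma 2.** Let $w$ attain $V=V(P)$. Form $w'$ by setting the entries above $2V$ to zero. The removed entries sum to at most $\|w\|^2/(2V)=1/2$. Hence $\mu_i:=\sum_tw'_tp_i^t\ge1/2$.

The server outputs $4\sum_tw'_ty^t$. Device $i$ chooses each $a_i^t\in[0,g_i^t]$ as large as possible while keeping the running sum $4\sum_tw'_ta_i^t$ at most $1$. This sum reaches $1$ unless $\sum_tw'_tg_i^t<1/4$.

Since $\sum_t\mathbb E(w'_tg_i^t)^2\le4V\mu_i$, Lemma 1 bounds the probability of this failure by $e^{-1/(64V)}\le e^{-c^2T/64}$. The squared bias is at most $m$ times the number of failed devices. By (1) and (2),
$$
\mathcal E(P)\le16V+\frac{m^2}\omega e^{-c^2T/64}\le17V.\qquad\square
$$

**Proof of Lemma 3.** Take $u_i=\lambda_ie_1$ and put $x_t=\sum_i\lambda_ia_i^t$. Given the channels and shared randomness, the mean squared error is
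$$
(\kappa-\langle w,x\rangle)^2+\omega\|w\|^2\ge\frac{\kappa^2\omega}{\omega+\|x\|^2},
$$
by Cauchy–Schwarz. Take expectations and apply Jensen's inequality. $\square$

**Proof of Lemma 4.** Condition on the fading and labels. If all devices meet quota $j$, then $Y_j/Q_j$ is unbiased with mean squared error $\omega T_j/Q_j^2$. Output $0$ has squared error at most $m^2$. So the algorithm's conditional error is always at most $m^2$, and it is at most $\omega T_j/Q_j^2$ when quota $j$ is met. Moreover $\mathbb ET_j/Q_j^2=4/(\pi_jn_j^2T)$.

For device $i$, apply Lemma 1 to $X_t=g_i^t\mathbf 1\{\text{round }t\text{ has label }j\}$. Here $\mu\ge\pi_jn_jT=2Q_j$ and $\sum_t\mathbb EX_t^2\le2\mu$. The device misses the quota with probability at most $e^{-\pi_jn_jT/16}$. A union bound completes the proof. $\square$

**Proof of Theorem 1.** (i) Extend (3) to $j=M+1$. Then
$$
n_1=c,\qquad n_{M+1}=2^M,\qquad n_{j+1}=\frac{4b}c\,\pi_jn_j^2,\qquad \pi_jn_j\ge\frac c2 .
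$$
Choose $j\le M$ with $n_j\le\bar p<n_{j+1}$. The first term in Lemma 4 equals $16b/(cn_{j+1}T)\le16b/(c\bar pT)$. The second is at most $1/T$ by (2). Now use (1). For the stated $M$ we have $b\le2$.

(ii) The stated $j$ satisfies $j\le M$ and $\bar p/2<n_j\le\bar p$. The first term in Lemma 4 is at most $16j(j+1)/(\bar p^2T)$. Also $j(j+1)\le6\max\{1,2^{j-2}\}\le6/\bar p$, so $\pi_jn_j/16\ge c^2/192$. The second term is again at most $1/T$. $\square$

**Proof of Corollary 1.** (i) Use $u_i=\nabla F_i(x_\ell)/G$, and let $\delta_\ell=G\hat u/m-\nabla F(x_\ell)$. Smoothness gives
$$
F(x_{\ell+1})\le F(x_\ell)-\frac{\|\nabla F(x_\ell)\|^2-\|\delta_\ell\|^2}{2L}.
$$
Sum over $\ell$, and bound $\mathbb E\|\delta_\ell\|^2\le\omega G^2\mathcal E(P_\ell)/m^2$ by Theorem 1.

(ii) Let $\psi(x)=\|x\|^2/2$ on the unit ball and $\psi(x)=\|x\|-1/2$ outside it. Then $\nabla\psi$ is the projection onto the ball. Put $F_i(x)=\psi(x)-\langle u_i,x\rangle$.

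Any output $\hat x$ gives an estimate $\hat u=m\nabla\psi(\hat x)$ with error exactly $m\|\nabla F(\hat x)\|$, so Theorem 2(b) applies. Conversely, $\hat x=\hat u/m$ has $\|\nabla F(\hat x)\|\le\|\hat u-\sum_iu_i\|/m$, so Lemma 2 applies. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 5

Let $K_j$ be the symmetric Markov kernel that keeps a uniformly random set of $j$ coordinates and resamples the others uniformly. For $D\le j\le2D$, define the Lagrange weights
$$
\mu_j=\prod_{D\le i\le2D,\ i\ne j}\frac i{i-j}.
$$
They satisfy $\sum_j\mu_j\varphi(j)=\varphi(0)$ for every polynomial $\varphi$ of degree at most $D$. Also
$$
|\mu_j|\le\frac{(2D)!/D!}{(j-D)!\,(2D-j)!}=\binom{2D}D\binom D{j-D},
$$
so $\sum_j|\mu_j|\le8^D$. The matrix $K=\sum_j\mu_jK_j$ therefore has properties 1 and 2.

Take an orthonormal basis of functions on $[q]$ that contains the constant function, and form the product basis on $[q]^r$. A basis function with $l$ non-constant factors is an eigenfunction of $K_j$. Its eigenvalue is the probability that those $l$ coordinates are all kept:
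$$
\varphi_l(j)=\frac{j(j-1)\cdots(j-l+1)}{r(r-1)\cdots(r-l+1)}.
$$
The corresponding eigenvalue of $K$ is $1$ for $l=0$, and $\varphi_l(0)=0$ for $1\le l\le D$. For $l>D$ we have $0\le\varphi_l(j)\le(2D/r)^l\le64^{-D}$, so the eigenvalue has absolute value at most $8^{-D}$. Parseval's identity, applied to each coordinate of $f$, gives property 3. $\square$

### B.2 The trajectories

Write $T=r(q+1)\tau$. *Phase 1* has $r$ periods, each consisting of $q$ slots of $\tau$ rounds. *Phase 2* is the last $r\tau$ rounds. For $v^\star\in[q]^r$, define $P_{v^\star}$ as follows for a device with route $v\in[q]^r$.

- In period $j$, its mean is $1$ during slot $v_j$ and $c$ otherwise.
- In phase 2, its mean is $c$ if $v$ agrees with $v^\star$ in at least $D$ coordinates, and $1$ otherwise.

Devices that are not assigned a route have mean $1$ throughout and input $0$.

Put weight $1/(D\tau)$ on each round in the $r$ slots of $v^\star$, and weight $1/(r\tau)$ on each round of phase 2. These weights are feasible, so
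$$
V(P_{v^\star})\le\frac{128^2+1}{r\tau}=\frac{16385(q+1)}T\le\frac{2^{16}}{cT}.
$$

A *team* consists of $\nu\ge2/c$ devices on each of the $N$ routes.

**Lemma 6.** Let $v^\star$ be uniform. For the devices of a team, let $a_i^t$ be random vectors with $\|a_i^t\|\le g_i^t$. Suppose that, for each $t$ in phase 1, the family $(a_i^t)_i$ is independent of $v^\star$. Let $f_t(v)$ be the average of $a_i^t$ over the team's devices with route $v$. Then
$$
\sum_t\mathbb E\|Kf_t(v^\star)\|^2\le140c^2T.
$$

*Proof.* The average of $\nu$ independent amplitudes with mean $p\ge c$ has second moment at most $p^2+2p/\nu\le2p^2$. Hence $\mathbb E[\|f_t(v)\|^2\mid v^\star]\le2p^2$, where $p$ is the mean of route $v$ in round $t$.

In phase 1, a fraction $1/q\le c$ of the routes have mean $1$. Minkowski's inequality gives $\mathbb E\|\mathbb E_vf_t(v)\|^2\le2(2c)^2$. Also $\mathbb E\,\mathbb E_v\|f_t(v)\|^2\le2(c+c^2)\le4c$. By independence, property 3 and $64^{-D}\le c$, the round contributes at most $12c^2$.

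In phase 2, only routes with mean $c$ enter $Kf_t(v^\star)$, by property 2. By property 1 and Minkowski's inequality, the round contributes at most $2c^264^D\le128c$. There are at most $cT$ such rounds. $\square$

### B.3 Linear protocols

Use one team with $\nu=\lceil2/c\rceil$. By causality, Lemma 6 applies to the scalars $a_i^t$. Fix a value of $v^\star$ for which its bound holds.

Give a device with route $v$ the coefficient $\lambda_i=8^{-D}K(v^\star,v)$. Then $\kappa=8^{-D}\nu$, so $\kappa^2\ge1/(16c)$. Also $\sum_i\lambda_ia_i^t=\kappa\,Kf_t(v^\star)$. Lemma 3 yields
$$
\mathcal E(P_{v^\star})\ge\frac1{16c\,\omega+140c^2T}\ge\frac1{141c^2T}.
$$

### B.4 Arbitrary protocols

We give each device one private bit, so that every encoder is an affine function of its input. We then use an Assouad-type two-point argument in each coordinate.

**Parameters.** Define $\kappa>0$ by $\omega/d=28000\,c^2\kappa^2T$, and let $\nu=\lceil8^D\kappa\rceil$. The hypotheses give $\kappa\ge640N/c^3$, and hence $2/c\le\nu\le16\kappa/\sqrt c$. They also give
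$$
\nu N\le c^2\kappa^2/40,\qquad d\nu N\le m.\tag{5}
$$
Form $d$ teams, one for each coordinate $\ell\in[d]$.

**Inputs.** Independently of a uniform $v^\star$, draw independent uniform signs $\xi_{v\ell}$ for $v\in[q]^r$ and $\ell\in[d]$. A device $i$ in team $\ell$ with route $v$ holds $u_i=\varepsilon_ie_\ell$. Given $\xi$, the signs $\varepsilon_i\in\{\pm1\}$ are independent with means
$$
\theta_i=\frac\kappa\nu\sum_{v'}K(v',v)\,\xi_{v'\ell}.
$$
By symmetry and property 1, $|\theta_i|\le1$. Given $\xi$, coordinate $\ell$ of $\sum_iu_i$ has mean $\mu_\xi=\kappa\sum_{v'}\xi_{v'\ell}$ and variance at most $\nu N$.

Fix $\ell$, and let $\xi'$ be $\xi$ with the sign $\xi_{v^\star\ell}$ reversed. Then $|\mu_\xi-\mu_{\xi'}|=2\kappa$, and $(v^\star,\xi')$ has the same law as $(v^\star,\xi)$.

**A reference experiment.** Let the transcript consist of the shared randomness, the channels, the receptions, and the inputs of all teams other than $\ell$. Given $(v^\star,\xi)$, let $\mathsf P$ and $\mathsf P'$ be its laws under $\xi$ and $\xi'$.

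For a device in team $\ell$, write $s_i^t=\beta_i^t+\varepsilon_ia_i^t$. Here $\beta_i^t$ and $a_i^t$ are the half-sum and half-difference of its two possible signals. They are functions of the transcript preceding $y^t$, and $\|a_i^t\|\le g_i^t$.

Let $\mathsf R$ be the law of the transcript when these devices instead deliver $\beta_i^t+\theta_ia_i^t$, with $\theta_i$ computed from $\xi$. Under $\mathsf R$, phase 1 is independent of $v^\star$. So Lemma 6 applies under $\mathsf R$.

Let $\mathsf P_\varepsilon$ be the true law of the transcript when the bits of team $\ell$ are fixed to $\varepsilon$. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathsf R\,\|\,\mathsf P_\varepsilon)=\frac d{2\omega}\sum_t\mathbb E_{\mathsf R}\Big\|\sum_{i\in\text{team }\ell}(\varepsilon_i-\theta_i)a_i^t\Big\|^2 .
$$
Under $\xi'$, the bits are independent with variance at most $1$. On route $v$, their means differ from $\theta_i$ by $-2\xi_{v^\star\ell}(\kappa/\nu)K(v^\star,v)$. Averaging over $\varepsilon$ and using convexity of relative entropy,
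$$
\mathrm{KL}(\mathsf R\,\|\,\mathsf P')\le\frac d{2\omega}\sum_t\Big(4\kappa^2\,\mathbb E_{\mathsf R}\|Kf_t(v^\star)\|^2+2\nu N\Big).
$$
The same bound holds for $\mathrm{KL}(\mathsf R\,\|\,\mathsf P)$, without the first term. By Lemma 6 and (5), the average of either divergence over $(v^\star,\xi)$ is at most
$$
\frac{560\,c^2\kappa^2T+2\nu NT}{56000\,c^2\kappa^2T}<\frac1{50}.
$$
Pinsker's inequality, Jensen's inequality and the triangle inequality give $\mathbb E\,\mathrm{TV}(\mathsf P,\mathsf P')\le1/5$.

**The error.** No estimate is at distance less than $\kappa$ from both $\mu_\xi$ and $\mu_{\xi'}$. Since the two hypotheses have the same prior law,
$$
\Pr\big(|\hat u_\ell-\mu_\xi|\ge\kappa\big)\ge\tfrac12\big(1-\tfrac15\big)=\tfrac25 .
$$
By Chebyshev's inequality and (5), coordinate $\ell$ of $\sum_iu_i$ is farther than $\kappa/2$ from $\mu_\xi$ with probability at most $1/10$. Its mean squared estimation error is therefore at least $3\kappa^2/40$.

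Sum over $\ell$. Some $v^\star$ must satisfy
$$
\mathcal E(P_{v^\star})\ge\frac{3d\kappa^2}{40\,\omega}\ge\frac1{4\cdot10^5\,c^2T}.\qquad\square
$$

## Appendix C. Proof of Theorem 3

Let $\mathcal D=\{2^{-1},\dots,2^{-k}\}$. The hypothesis gives $M\le k$ and $2\le b\le1/c$, with $b$ as in (3). Let $A$ be the largest power of two not exceeding $b$, and put
$$
\Gamma=24k^4,\qquad\eta=\frac1{24k^2\Gamma^2}.
$$
We derive a contradiction from the assumption
$$
\sqrt{\alpha c/A}\le\eta.\tag{6}
$$
This proves the theorem, because $A>b/2$ and $\eta^{-2}<2\cdot10^8k^{20}$.

### C.1 The trajectories

For each $n\in\mathcal D$, partition the first $T/2$ rounds into intervals of length $nT$. There are fewer than $1/c$ intervals in all. Assign a separate *group* of $2/c$ devices to each interval. Unassigned devices have mean $1$ and input $0$.

In the *base trajectory*, a group has mean $1$ during its interval and mean $c$ at all other times.

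Let $I$ have length $nT$, and let $x\in\mathcal D$ with $x\ge n$. *Scenario $(I,x)$* differs from the base trajectory only in the last $xT$ rounds. There, every group whose interval does not contain $I$ has mean $1$. Weights $1/(nT)$ on $I$ and $1/(xT)$ on the last $xT$ rounds show that this scenario has $V\le2/(nT)$.

Run the protocol on the base trajectory and on all scenarios. By causality, the runs can be coupled so that scenario $(I,x)$ has the same channels and coefficients as the base run through round $(1-x)T$.

For $w\in\mathbb R^T$, put $|w|=\sqrt T\,\|w\|$. Let $w^{(x)}$ be $w$ with its last $xT$ entries set to zero.

Each buffer has the form $\sum_tw_ty^t$. Let $S_x\subseteq\mathbb R^T$ be the span of the $M$ weight vectors in the base run after round $(1-x)T$. Then $\dim S_x\le M$. Every later buffer or output, in the base run or in a scenario $(I,x)$, has a weight vector $w$ with $w^{(x)}\in S_x$.

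Let $f_I(t)$ be the average of $a_i^t$ over group $I$ in the base run. As in Lemma 6, $\mathbb Ef_I(t)^2\le2p^2$, where $p$ is the group's mean in round $t$.

Choose a uniformly random round in the first half, independently of all runs. Let $I_n$ be the interval of length $nT$ containing it. These intervals are nested. Put $\phi_n(w)=\langle w,f_{I_n}\rangle$, the average weight that $w$ gives to group $I_n$.

### C.2 Three estimates

**Lemma 7.** With positive probability, the following hold for all $n,x\in\mathcal D$.

1. $|\phi_n(w)|\le\Gamma n|w|$ for all $w\in S_x$.
2. $|\phi_n(w)-\phi_n(w^{(x)})|\le\Gamma c\sqrt x\,|w|$ for all $w\in\mathbb R^T$.
3. If $n\le x$, there is $w_{n,x}\in S_x$ with $|w_{n,x}|\le\Gamma\sqrt{\alpha/n}$ and
$$
|\phi_{n'}(w_{n,x})-1|\le2\Gamma^2c\sqrt{\alpha x/n}\qquad\text{for all }n'\in\mathcal D,\ n'\ge n.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $S_x$. Write $f_{I_n}=f'+f''$, where $f'$ is the part supported on $I_n$. Then
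$$
\|\Pi f'\|^2\le\|f'\|^2\sum_{t\in I_n}\Pi_{tt}.
$$
The first factor has expectation at most $2nT$. The second has expectation at most $2nM$, since $I_n$ is uniform among $1/(2n)$ disjoint intervals and $\operatorname{tr}\Pi\le M$. Also $\mathbb E\|f''\|\le c\sqrt{2T}$. By Cauchy–Schwarz,
$$
\mathbb E\|\Pi f_{I_n}\|\le4n\sqrt{MT}.\tag{7}
$$
In the last $xT$ rounds of the base run the group has mean $c$, so
$$
\mathbb E\big\|f_{I_n}-f_{I_n}^{(x)}\big\|\le c\sqrt{2xT}.\tag{8}
$$

Now consider scenario $(I_n,x)$ and $n'\ge n$. Let $\tilde w$ be the output weights, and let $\tilde f$ be the average coefficients of group $I_{n'}$. Give input $e_1$ to this group and $0$ to all others. Competitiveness implies
$$
\mathbb E\Big[\frac4{c^2}\big(\langle\tilde w,\tilde f\rangle-1\big)^2+\omega\|\tilde w\|^2\Big]\le\frac{2\alpha\omega}{nT}.
$$
We have $\omega/T\le c\le x$. Also $I_{n'}\supseteq I_n$, so the group keeps mean $c$ in the last $xT$ rounds. Hence
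$$
\mathbb E|\tilde w|\le\sqrt{2\alpha/n},\qquad
\mathbb E|\langle\tilde w,\tilde f\rangle-1|\le c\sqrt{\alpha x/n},\qquad
\mathbb E\big\|\tilde f-\tilde f^{(x)}\big\|\le c\sqrt{2xT}.\tag{9}
$$

There are at most $5k^3$ random variables in (7)–(9). By Markov's inequality, with positive probability each is at most $6k^3$ times its bound. On this event, (7) and (8) give items 1 and 2.

For item 3, take $w_{n,x}=\tilde w^{(x)}\in S_x$. The coupling gives
$$
\phi_{n'}(w_{n,x})=\langle\tilde w,\tilde f\rangle-\langle\tilde w,\tilde f-\tilde f^{(x)}\rangle,
$$
and the claim follows from the three bounds obtained from (9). $\square$

Fix an outcome on which Lemma 7 holds, and write $\Phi(w)=\max_{n\in\mathcal D}|\phi_n(w)|$.

### C.3 The memory is full

Let $x\in\mathcal D$ with $x\ge1/A$. Define
$$
n_j=\frac cA\,(A^2x)^{2^{j-1}},\qquad j=1,\dots,M.
$$
These are increasing powers of two. They satisfy $n_1=cAx\ge c$ and $n_{j+1}=(A/c)n_j^2$. Since $cA^{2^M-1}\le1$, we also have $n_M\le x$. So they all lie in $\mathcal D$, and the vectors $w_{n_j,x}$ exist.

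Consider the $M\times M$ matrix $C_{jl}=\phi_{n_l}(w_{n_j,x})$. For $l\ge j$, item 3 and (6) give
$$
|C_{jl}-1|\le2\Gamma^2c\sqrt{\alpha x/n_1}\le2\Gamma^2\eta.
$$
For $l<j$, items 1 and 3 and (6) give
$$
|C_{jl}|\le\Gamma^2n_{j-1}\sqrt{\alpha/n_j}\le\Gamma^2\eta.
$$
Thus $C$ is within $2M\Gamma^2\eta\le1/4$, in operator norm, of the upper triangular all-ones matrix. The inverse of that matrix is a difference operator of norm at most $2$. It follows that $C$ is invertible and $\|C^{-1}\|\le4$.

The vectors $w_{n_j,x}$ are therefore linearly independent. Since $\dim S_x\le M$, they form a basis of $S_x$. For any $w=\sum_j\beta_jw_{n_j,x}\in S_x$, we have $(C^\top\beta)_l=\phi_{n_l}(w)$, and so $\sum_j|\beta_j|\le4M\Phi(w)$. Consequently
$$
|w|\le4k\,\Gamma\sqrt{\alpha/n_1}\;\Phi(w)\le\frac{4k\Gamma\eta}{c\sqrt x}\,\Phi(w).
$$
By the choice of $\eta$,
$$
\Gamma c\sqrt{2x}\,|w|\le\frac{\Phi(w)}{4k}\qquad\text{for all }w\in S_x.\tag{10}
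$$

### C.4 The contradiction

Take $w=w_{c,1/A}$, which exists because $c\le1/A\le1/2$. Item 3 and (6) give
$$
|\phi_n(w)-1|\le2\Gamma^2\eta\le\tfrac14\qquad\text{for all }n\in\mathcal D.\tag{11}
$$
Let $x$ range over $1/A,2/A,\dots,1/2$. Then $w^{(x)}\in S_x$ and $w^{(1/A)}=w$. Put $\Phi^*=\max_x\Phi(w^{(x)})$.

For $x\le1/4$, item 2 and (10) give
$$
\big|\phi_n(w^{(x)})-\phi_n(w^{(2x)})\big|\le\Gamma c\sqrt{2x}\,|w^{(x)}|\le\frac{\Phi^*}{4k}.
$$
There are at most $k-1$ such steps. Together with (11), this gives $\Phi^*\le5/4+\Phi^*/4$, so $\Phi^*\le5/3$.

At $x=1/2$, item 1 and (10) give $|\phi_c(w^{(1/2)})|\le\Phi^*/(4k)$. Adding the steps yields
$$
\phi_c(w)\le\Phi^*/4\le5/12.
$$
But (11) requires $\phi_c(w)\ge3/4$. Hence (6) is false. $\square$
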